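# Homophily Makes Representative Selection Tractable: A Constant-Factor Approximation on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

*Representative selection* (RS) for learning asks which $k$ nodes of a graph should be labeled so that the labels of all nodes can be predicted as accurately as possible. Kazemi et al. (2023) proved that the problem is almost polynomially hard to approximate, and asked how its hardness depends on homophily. We answer this question for the standard model of two homophilous classes, the zero-field ferromagnetic Ising model. On every graph and for all edge strengths, a polynomial-time greedy algorithm achieves a constant fraction of the best normalized accuracy attainable by any selection and any classifier. The guarantee follows from a structural theorem: in every such model, the optimal predictor of a label from any set of labels is within an absolute constant factor of the best linear predictor with nonnegative weights. Both are comparable to a connection probability of double random currents, so the true accuracy is within a constant factor of a submodular function. This extends the capacity criterion for Ising reconstruction from trees to arbitrary graphs. We also show that a constant loss is unavoidable, and that the almost polynomial hardness returns when heterophilous edges are allowed.

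## 1 Introduction

When labels are expensive, one would like to label the few data points from which the rest can best be learned. Kazemi et al. (2023) formalized this as *RS for learning* (RSL), and as GRSL when a graph on the data is available. The objective is the *normalized accuracy*, the advantage of the trained classifier over random guessing. Under the Exponential Time Hypothesis (ETH), they ruled out even polylogarithmic approximations. In particular, the submodular surrogates used in practice can be far from the accuracy they stand in for.

Their experiments suggest that a homophilous graph removes this difficulty, and they left a theoretical connection between hardness and homophily as future work. The difficulty comes from synergy: in their hard instances, labels that are useless separately become informative together. A positive result has to bound the synergy that an arbitrary nonlinear classifier can extract from an arbitrary set of labels.

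We prove such a bound when the labels follow the binary Markov random field that underlies graph-based active learning. We assume only that each edge favors agreement. There is no assumption on degrees, cycles, edge strengths or correlation decay. We show that, up to an absolute constant, the information that a set of labels carries about another label is determined by pairwise agreement probabilities, and is extracted by a weighted vote.

The paper makes three contributions:

1. A comparison, valid on every graph, between optimal prediction, nonnegative linear prediction and a coverage function (Theorem 1).
2. A constant-factor approximation algorithm for homophilous GRSL that respects the budget exactly (Theorem 2). To our knowledge, this is the first such guarantee for the normalized accuracy itself.
3. Hardness results showing that neither the constant loss nor the homophily assumption can be dropped (Theorem 3).

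Our constants are very large and we have not optimized them. What matters is that they do not depend on the instance.

## 2 Related Work

**Active learning on graphs:** Minimizing the expected classification error on a graph goes back to Zhu et al. (2003). Jun & Nowak (2016) study it in the model used here, through approximate posterior marginals. Existing approximation guarantees concern other objectives. For Gaussian free fields, variance reduction is submodular (Ma et al., 2012; Mahalanabis & Štefankovič, 2012). For the cut-based objective of Guillory & Bilmes (2009), John et al. (2026) give an $\tilde O(\log^{1.5}m)$-approximation on $m$ nodes. Chen & Mossel (2023) select Ising spins to *set* rather than to observe. Our analysis of the greedy rule follows the approximate submodularity approach of Das & Kempe (2011).

**Reconstruction:** On trees, Evans et al. (2000) bounded the accuracy of reconstructing a spin from below by an effective conductance, using weighted majorities. Pemantle & Peres (2010) established the exact capacity criterion. Lyons (1992) showed that the same capacity determines percolation probabilities on trees up to a factor 2. These proofs depend on the tree structure, and Theorem 1 is their counterpart on general graphs. Linear estimators are not optimal for all label distributions, even on trees (Mossel, 2001; Sly, 2011). Our upper bound on information by a connection probability is in the spirit of Evans et al. (2000), Abbe & Boix-Adserà (2020) and Polyanskiy & Wu (2020), who use independent percolation.

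**Correlation inequalities:** We use the switching lemma for random currents (Griffiths et al., 1970; Aizenman, 1982) and the inequality of Ding et al. (2023). We also use a second-moment bound of Aizenman & Duminil-Copin (2021), whose proof we recall. Second moments bound connection probabilities from below by capacities. Our main task is the reverse bound.

## 3 Notation & Problem Definition

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite graph with $m$ nodes and couplings $J\in[0,\infty)^{\mathcal E}$. The labels $\sigma\in\{\pm1\}^{\mathcal V}$ are drawn with probability proportional to
$$\exp\Big(\sum_{ab\in\mathcal E}J_{ab}\,\sigma_a\sigma_b\Big).$$
We write $\langle\cdot\rangle$ for expectation under this law, and $C_{xy}=\langle\sigma_x\sigma_y\rangle=2\Pr(\sigma_x=\sigma_y)-1$. The matrix $C$ is positive definite. Inequalities between vectors or matrices are entrywise. The unit vector at $v$ is $e_v$, and $\mathbb R_+^{\mathcal S}$ is the set of nonnegative vectors supported on $\mathcal S$.

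The normalized accuracy of a prediction $\hat\sigma_v$ is $2\Pr(\hat\sigma_v=\sigma_v)-1$. Its maximum over all classifiers that see the labels $\sigma_{\mathcal S}$ is
$$\overline{\mathrm{Acc}}_v(\mathcal S)=\big\langle\,|\langle\sigma_v\mid\sigma_{\mathcal S}\rangle|\,\big\rangle .$$

**Definition 1 (Homophilous GRSL).** The input consists of $\mathcal G$, $J\ge0$, a test distribution $\pi$ on $\mathcal V$, a set $\mathcal S_0$ of nodes whose labels come for free, a set $\mathcal Q$ of candidates, and a budget $k\le|\mathcal Q|$. Before seeing any label, we must select $k$ nodes $\mathcal S\subseteq\mathcal Q$ so as to maximize
$$u(\mathcal S)=\sum_v\pi_v\,\overline{\mathrm{Acc}}_v(\mathcal S_0\cup\mathcal S).$$

Uniform $\pi$, $\mathcal S_0=\emptyset$ and $\mathcal Q=\mathcal V$ give the expected normalized accuracy on the whole dataset. A node feature that is an independent noisy copy of the node's label is modeled by a pendant node in $\mathcal S_0$. As in Goldberg & Jerrum (2019), each $e^{2J_{ab}}$ is given as a ratio of integers written in unary.

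**Definition 2 (Double random current).** A *current* is a vector $n\in\mathbb Z_{\ge0}^{\mathcal E}$, with weight $\prod_eJ_e^{n_e}/n_e!$. Its *sources* are the nodes at which the incident entries of $n$ have odd sum. Under $\mathbb P$, two sourceless currents $n_1,n_2$ are drawn independently, with probability proportional to their weights. We write $x\leftrightarrow y$ if $x=y$ or a path of edges with $n_1+n_2>0$ joins them.

We compare three quantities:
$$L_v(\mathcal S)=1-\min_{w\in\mathbb R_+^{\mathcal S}}\big\langle(\sigma_v-w\cdot\sigma)^2\big\rangle,\qquad F_v(\mathcal S)=\big\langle\langle\sigma_v\mid\sigma_{\mathcal S}\rangle^2\big\rangle,\qquad P_v(\mathcal S)=\mathbb P(v\leftrightarrow\mathcal S).$$
The first is the variance of $\sigma_v$ explained by nonnegative linear regression, and it depends only on $C$. The second is the variance explained by the best predictor of any kind. The third is a coverage function of $\mathcal S$.

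## 4 Theoretical Findings: Homophily Bounds Synergy

**Theorem 1.** *For every graph, all couplings $J\ge0$, every node $v$ and every set $\mathcal S$,*
$$L_v(\mathcal S)\le F_v(\mathcal S)\le P_v(\mathcal S)\le K\,L_v(\mathcal S),\qquad K=2\cdot10^{17}.$$

**Proof Sketch (full proof in Appendix A).** *The first inequality is immediate, and the second follows from the switching lemma. For the third, let $K^*$ be the worst ratio $P/L$. We delete current clusters at adaptively chosen points, which loses at most $O(L)$ of the connection probability. We then show that the remaining connection probability is at most $0.99K^*L$ on average. This gives $K^*\le O(1)+0.99K^*$.*

*The obstacle is that we have no monotonicity in $J$ for either $L$ or $P$. However, each is monotone where we cannot control the other. Let $Y$ be the optimal nonnegative linear predictor. The Ding–Song–Sun inequality shows that $L$ increases with any edge that has an endpoint at least as correlated with $\sigma_v$ as with $Y$. The endpoints of all other edges can be added to $\mathcal S$ without changing $L$, and $P$ increases with edges inside $\mathcal S$.*

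On forests the double random current is independent percolation, and the last inequality holds with $K=2$ by Lyons (1992).

**Corollary 1.** *For all $v$ and $\mathcal S$,*
$$\tfrac38\sqrt{L_v(\mathcal S)}\le\overline{\mathrm{Acc}}_v(\mathcal S)\le\sqrt{P_v(\mathcal S)}\le\sqrt{K\,L_v(\mathcal S)}.$$
*Hence the monotone submodular function $\Omega^\star(\mathcal S)=\sum_v\pi_v\sqrt{P_v(\mathcal S_0\cup\mathcal S)}$ satisfies $u\le\Omega^\star\le\frac83\sqrt K\,u$ on every set.*

The unbounded gap between surrogate functions and accuracy found by Kazemi et al. (2023) therefore disappears in this model. The corollary also gives a reconstruction criterion. Along any sequence of graphs, a label can be predicted with nonvanishing advantage if and only if $L_v(\mathcal S)$ stays bounded away from zero.

## 5 RS-Vote: A Greedy Algorithm for Homophilous GRSL

By Corollary 1, an algorithm needs only the pairwise correlations. The classifier can be one layer of nonnegative aggregation followed by a logistic unit.

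> **Algorithm 1 (RS-Vote).**
>
> 1. Compute a symmetric matrix $\hat C$ with unit diagonal and $|\hat C_{xy}-C_{xy}|\le C_{xy}/(10m)$. Set $\tilde C=(\hat C+0.2I)/1.2$.
> 2. Define $\ell_v(\mathcal T)=\max\{w^\top\tilde Ce_v: w\in\mathbb R_+^{\mathcal T},\ w^\top\tilde Cw\le1\}$ and $\Omega(\mathcal S)=\sum_v\pi_v\,\ell_v(\mathcal S_0\cup\mathcal S)$.
> 3. Start from $\mathcal S=\emptyset$. Repeat $k$ times: add a new candidate $s$ that maximizes $\Omega(\mathcal S\cup\{s\})$, up to relative error $1/(10k)$.
> 4. For each $v$, let $w^v$ attain $\ell_v(\mathcal S_0\cup\mathcal S)$. Predict $+1$ with probability $\frac12\big(1+\tanh(0.4\,w^v\cdot\sigma)\big)$.

**Theorem 2.** *RS-Vote runs in randomized polynomial time. With probability at least $1-2^{-m}$, its selection and classifier have expected normalized accuracy at least $10^{-10}\max_{\mathcal S}u(\mathcal S)$.*

**Proof Sketch (full proof in Appendix B).** *Since $\tilde C$ has nonnegative entries, $\Omega$ satisfies a weak form of submodularity that suffices for the greedy rule. The vote achieves a constant fraction of $\Omega$. By Theorem 1, no classifier exceeds a constant multiple of $\Omega$ on any selection.*

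## 6 Hardness Results

**Theorem 3.** *(a) There is $\varepsilon>0$ such that approximating Homophilous GRSL within a factor $1-\varepsilon$ is NP-hard.*

*(b) Suppose that Definition 1 is changed to allow couplings of both signs. Unless ETH fails, no polynomial-time algorithm has approximation factor $m^{-1/(\log\log m)^{c}}$, where $c>0$ is an absolute constant.*

**Proof Sketch (full proof in Appendix C).** *Part (a) encodes maximum $k$-vertex cover with weak edges. Part (b) uses edges of both signs to enforce the parity labels in the Fit-or-Not problem of Kazemi et al. (2023). Like theirs, the reduction is from densest $k$-subgraph.*

## 7 Conclusion

For binary labels with pairwise interactions, the sign of the interactions separates a constant approximation factor from an almost polynomial one. When every edge favors agreement, no classifier improves on a weighted vote by more than a constant factor. Representatives can then be chosen greedily from pairwise statistics. We do not know the best constant in Theorem 1, or whether $K=2$ works on every graph.

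## Appendix A: Proof of Theorem 1

We fix $v$, drop it from the notation, and put $c=Ce_v$. A superscript, as in $C^H$, $c^H$, $L^H$ or $P^H$, indicates couplings other than $J$.

### A.1 Known results and conventions

**Griffiths and FKG inequalities** (see Friedli & Velenik, 2017). Each $C_{xy}$ is nonnegative and nondecreasing in $J$. It is positive exactly when $x$ and $y$ lie in the same component of the graph of positive couplings. Increasing functions of $\sigma$ are nonnegatively correlated.

**The Ding–Song–Sun inequality** (Ding et al., 2023, Corollary 1.3). For any $h\in\mathbb R^{\mathcal V}$, the covariance of $\sigma_a$ and $\sigma_b$ under the law tilted by $e^{h\cdot\sigma}$ is at most $C_{ab}$.

Take $h=tx$. The covariance is maximal at $t=0$, so its second derivative there is nonpositive. That derivative is the joint cumulant of $\sigma_a,\sigma_b,x\cdot\sigma,x\cdot\sigma$. Since odd moments vanish, we get
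$$x^\top D^{ab}x\le2(Cx)_a(Cx)_b\quad\text{for all }x\in\mathbb R^{\mathcal V},\tag{1}$$
where $D^{ab}_{yz}=\langle\sigma_a\sigma_b\sigma_y\sigma_z\rangle-C_{ab}C_{yz}$. For an edge $ab$ we have $D^{ab}=\partial C/\partial J_{ab}\ge0$. The diagonal of $D^{ab}$ is zero.

**The switching lemma** (Griffiths et al., 1970; Aizenman, 1982). Let $Z$ be the total weight of sourceless currents. It equals $2^{-m}$ times the partition function, and the currents with source set $A$ have total weight $Z\langle\prod_{x\in A}\sigma_x\rangle$. Let $\mathbb M^{A,B}$ be the measure on pairs of currents with sources $A$ and $B$ given by the product of their weights divided by $Z^2$. Thus $\mathbb P=\mathbb M^{\emptyset,\emptyset}$. Source sets are written as lists read modulo 2. For every event $\Phi\subseteq\{x\leftrightarrow y\}$ that depends only on $n_1+n_2$,
$$\mathbb M^{A,B}(\Phi)=\mathbb M^{A\triangle xy,\,B\triangle xy}(\Phi).$$

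**Clusters.** Let $\mathcal K_x=\{y:x\leftrightarrow y\}$. If $\mathcal K_x=\mathcal K$, both currents vanish on the edges leaving $\mathcal K$, so the weight factorizes into an inner and an outer part. In particular,
$$\mathbb P(\mathcal K_x=\mathcal K)=W(\mathcal K)\,(Z_{\mathcal V\setminus\mathcal K}/Z)^2.\tag{2}$$
Here $W(\mathcal K)$ depends only on couplings inside $\mathcal K$, and $Z_{\mathcal U}$ refers to the model induced on $\mathcal U$. Given $\mathcal K_x$, the currents outside it form the double random current of the induced model.

Let $C[\mathcal U]$ be the correlation matrix of the model induced on $\mathcal U$, padded with zeros, so that $0\le C[\mathcal U]\le C$. Switching gives $\mathbb M^{yz,\emptyset}(y\leftrightarrow x)=C_{yx}C_{xz}$. Factorizing the complementary event over $\mathcal K_x$ gives
$$\mathbb E\,C[\mathcal V\setminus\mathcal K_x]_{yz}=C_{yz}-C_{yx}C_{xz}.\tag{3}$$
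The case $y=z=v$ says that $\mathbb P(v\leftrightarrow x)=c_x^2$.

**Capacities.** For a vector $f\ge0$, define
$$\|f\|_{\mathcal S}=\max\{w\cdot f:\ w\in\mathbb R_+^{\mathcal S},\ w^\top Cw\le1\}.$$
This is monotone and sublinear in $f$, and
$$\|f\|_{\mathcal S}^2=\max_{w\in\mathbb R_+^{\mathcal S}}\big(2w\cdot f-w^\top Cw\big).$$
In particular $L(\mathcal S)=\|c\|_{\mathcal S}^2$. The last maximum has a unique maximizer $w$, characterized by the first two conditions in
$$Cw\ge f\text{ on }\mathcal S,\qquad Cw=f\text{ on }\operatorname{supp}w,\qquad\|f\|_{\mathcal S}^2=w\cdot f=w^\top Cw.\tag{4}$$
For $f=c$ we call $w$ the *equilibrium vector* of $\mathcal S$. Note that $c>0$ on its support. By Cauchy–Schwarz,
$$Cx\ge f\text{ on }\mathcal S\quad\Longrightarrow\quad\|f\|_{\mathcal S}^2\le x^\top Cx.\tag{5}$$
When $f=Cx$ for a fixed $x$, strict concavity makes the maximizer continuous in $J$. By the envelope theorem, the maximum is then continuously differentiable in $J$, and its derivative is computed with $w$ held fixed.

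### A.2 Lemmas on random currents

**Lemma 1.** $F(\mathcal S)\le P(\mathcal S)$.

*Proof.* We may assume $v\notin\mathcal S$. For $\eta\in\{\pm1\}^{\mathcal S}$, let $p(\eta)=\langle 1_{\sigma_{\mathcal S}=\eta}\rangle$ and $q(\eta)=\langle\sigma_v1_{\sigma_{\mathcal S}=\eta}\rangle$. Write $\eta_A=\prod_{s\in A}\eta_s$ and expand the indicator as $\prod_s(1+\eta_s\sigma_s)/2$. Then
$$q(\eta)^2=4^{-|\mathcal S|}\sum_{A,B\subseteq\mathcal S}\eta_A\eta_B\,\mathbb M^{A\triangle v,\,B\triangle v}(v\leftrightarrow\mathcal S),$$
because these sources force $v\leftrightarrow\mathcal S$.

Order $\mathcal S$, split the event according to the first $s\in\mathcal S\cap\mathcal K_v$, and switch $vs$. The sources become $A\triangle s$ and $B\triangle s$, and $\eta_{A\triangle s}\eta_{B\triangle s}=\eta_A\eta_B$. Hence the display also holds with $\mathbb M^{A,B}$ in place of $\mathbb M^{A\triangle v,B\triangle v}$. Subtracting it from the expansion of $p(\eta)^2$ gives
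$$p(\eta)^2-q(\eta)^2=4^{-|\mathcal S|}\sum_{A,B}\eta_A\eta_B\,\mathbb M^{A,B}(v\not\leftrightarrow\mathcal S)=\mathbb E\big[1_{\mathcal K_v\cap\mathcal S=\emptyset}\;p_{\mathcal K_v}(\eta)^2\big],$$
where $p_{\mathcal K}$ is the law of $\sigma_{\mathcal S}$ in the model induced on $\mathcal V\setminus\mathcal K$. Divide by $p(\eta)$ and sum over $\eta$. The left side becomes $1-F(\mathcal S)$. Since $\sum_\eta p_{\mathcal K}(\eta)^2/p(\eta)\ge1$ by Cauchy–Schwarz, the right side is at least $1-P(\mathcal S)$. ∎

**Lemma 2 (Subdivision).** *Let $f=Cx$ for some $x\in\mathbb R^{\mathcal V}$, and let $ab$ be an edge with $J_{ab}>0$ and $f_a<0<f_b$. We can replace $ab$ by a path $a,p,b$ so that $\langle\sigma_p\,(x\cdot\sigma)\rangle=0$, without changing the law of the labels or of the relation $\leftrightarrow$ on the old nodes.*

*Proof.* Let $\theta=\tanh J_{ab}$. Choose couplings on $ap$ and $pb$ with hyperbolic tangents $\theta_1,\theta_2\in(\theta,1)$ such that $\theta_1\theta_2=\theta$. Summing out $\sigma_p$ recovers the old label law.

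Under $\mathbb P$, the odd edges of $n_1$ and of $n_2$ form two independent even subgraphs, with weights $\prod\tanh J_e$. Given these, each remaining edge carries positive current independently with probability $1-\cosh^{-2}J_e=\tanh^2J_e$. Both weights are multiplicative along a path, so the law of $\leftrightarrow$ is preserved.

Finally,
$$\langle\sigma_p\mid\sigma_{\mathcal V}\rangle=\frac{\theta_1(1-\theta_2^2)\,\sigma_a+\theta_2(1-\theta_1^2)\,\sigma_b}{1-\theta^2}.$$
As $\theta_1$ runs from $\theta$ to $1$, the value $\langle\sigma_p\,(x\cdot\sigma)\rangle$ runs continuously from $f_b$ to $f_a$. ∎

**Lemma 3.** *For every nonnegative diagonal matrix $T$, we have $C\ge2CTC-2CTCTC$.*

*Proof.* We first recall a bound of Aizenman & Duminil-Copin (2021). For nodes $x,y,p,q$, switch $xp$ and factorize over $\mathcal K_q$. With $\mathcal U=\mathcal V\setminus\mathcal K_q$, this gives
$$\mathbb M^{xy,\emptyset}(p,q\in\mathcal K_x)=C_{xp}C_{py}-\mathbb E\big[C[\mathcal U]_{xp}\,C[\mathcal U]_{py}\big]\le C_{xq}C_{qp}C_{py}+C_{xp}C_{pq}C_{qy}.$$
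The inequality uses (3) and the bound $rs-r's'\le(r-r')s+r(s-s')$ for $r'\le r$, $s'\le s$.

Let $N=\sum_{p\in\mathcal K_x}T_{pp}$. Under $\mathbb M^{xy,\emptyset}$, the total mass is $C_{xy}$, the integral of $N$ is $(CTC)_{xy}$, and the integral of $N^2$ is at most $2(CTCTC)_{xy}$. Now integrate $(1-N)^2\ge0$. ∎

**Lemma 4 (Level sets).** *Let $w\ge0$, $g=Cw$ and $\lambda>0$. Then*
$$L(\{g\ge\lambda c\})\le\frac{2\,w\cdot c}{\lambda}\qquad\text{and}\qquad\|g\|^2_{\{g\le\lambda c\}}\le2\lambda\,w\cdot c.$$

*Proof.* We first claim that if $y\ge0$ and $Cy\le c$ on $\operatorname{supp}y$, then $Cy\le2c$ everywhere. Let $T_{xx}=y_x/(2c_x)$ on $\operatorname{supp}y$, and $T_{xx}=0$ elsewhere. Then $Tc=y/2$ and $TCTc\le y/4$. Column $v$ of Lemma 3 gives $c\ge Cy-\frac12Cy$, which proves the claim.

If $y$ is the equilibrium vector of $\{g\ge\lambda c\}$, then $\lambda\,y\cdot c\le y\cdot g=w\cdot Cy\le2\,w\cdot c$. If $y$ is the maximizer in (4) for $g$ on $\{g\le\lambda c\}$, then $Cy\le\lambda c$ on its support. The claim gives $y\cdot g=w\cdot Cy\le2\lambda\,w\cdot c$. ∎

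The next lemma shows that a loss of correlation between $v$ and a set is passed on to other nodes.

**Lemma 5 (Propagation).** *Let $w$ be the equilibrium vector of a set under $J$, and let $0\le J'\le J$. Write $C'=C^{J'}$, $c'=c^{J'}$ and $\Delta=C-C'$. Put $\hat w_x=w_x(1-c'_x/c_x)$ on $\operatorname{supp}w$, and $\hat w_x=0$ elsewhere. For every $\kappa\ge0$,*
$$c-c'\ \ge\ 2\kappa\,C\hat w-4\kappa\,\Delta w-2\kappa^2\,Cw.$$

*Proof.* We first prove a differential inequality that holds at all nonnegative couplings. Fix an edge $ab$, and put $D=D^{ab}$ and $d=De_v$. By switching, $d_s=\mathbb M^{abvs,\emptyset}(v\not\leftrightarrow s)$.

On this event, parity forces $\mathcal K=\mathcal K_v$ to contain exactly one of $a,b$. Call the other endpoint $b_{\mathcal K}$. Outside $\mathcal K$ the first current has sources $b_{\mathcal K}s$, and the inner part does not involve $s$. So there are weights $\rho(\mathcal K)\ge0$, independent of $s$, such that with $C_{\mathcal K}=C[\mathcal V\setminus\mathcal K]$,
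$$d_s=\sum_{\mathcal K}\rho(\mathcal K)(C_{\mathcal K})_{s\,b_{\mathcal K}},\qquad\mathbb M^{abvs,\emptyset}(v\not\leftrightarrow s,\ z\leftrightarrow s)=\sum_{\mathcal K}\rho(\mathcal K)(C_{\mathcal K})_{sz}(C_{\mathcal K})_{z\,b_{\mathcal K}}.$$
The second quantity is at least
$$\mathbb M^{abvs,\emptyset}(z\leftrightarrow s)-\mathbb M^{abvs,\emptyset}(z\leftrightarrow v)=\langle\sigma_a\sigma_b\sigma_v\sigma_z\rangle C_{zs}-\langle\sigma_a\sigma_b\sigma_z\sigma_s\rangle c_z=C_{sz}d_z-D_{sz}c_z.$$
Apply Lemma 3 to column $b_{\mathcal K}$ of $C_{\mathcal K}$, and bound the first two factors $C_{\mathcal K}$ in its last term by $C$. Summing against $\rho$ yields
$$d\ \ge\ 2CTd-2DTc-2CTCTd\tag{6}$$
for every nonnegative diagonal $T$.

Now fix $T$ and integrate (6) while raising the couplings from $J'$ to $J$, one edge at a time. Along the way $D\ge0$, and the correlation matrix stays between $C'$ and $C$. Therefore
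$$c-c'\ \ge\ 2C'T(c-c')-2\Delta Tc-2CTCT(c-c').$$
Take $T_{xx}=\kappa w_x/c_x$ on $\operatorname{supp}w$, and $0$ elsewhere. Then $Tc=\kappa w$ and $T(c-c')=\kappa\hat w$. Since $0\le\hat w\le w$, we have $C'\hat w\ge C\hat w-\Delta w$, and by (4) also $TC\hat w\le TCw=\kappa w$. The lemma follows. ∎

### A.3 Lemmas on changing the couplings

**Lemma 6 (Separation).** *Let $0\le H\le J$, and suppose that every edge with $H_e<J_e$ has an endpoint in $\mathcal B$. For all vectors $y,y'\ge0$,*
$$y^\top(C-C^H)\,y'\ \le\ 2\,\|Cy\|_{\mathcal B}\,\|Cy'\|_{\mathcal B},$$
*where the right side is computed under $J$.*

*Proof.* It suffices to show that
$$x^\top(C-C^H)x\le\|Cx\|_{\mathcal B}^2\quad\text{for all }x\ge0.\tag{7}$$
Indeed, $C-C^H\ge0$, so taking $x=ty+y'/t$ gives $2y^\top(C-C^H)y'\le(t\|Cy\|_{\mathcal B}+\|Cy'\|_{\mathcal B}/t)^2$. We then take the infimum over $t>0$.

For couplings $R$ with $H\le R\le J$, let $\mathcal B(R)$ be the set of nodes of $\mathcal B$ that lie on an edge with $R_e>H_e$. Define
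$$r(R)=\min_{w\in\mathbb R_+^{\mathcal B(R)}}(x-w)^\top C^R(x-w).$$
A small perturbation of $R$ can only enlarge $\mathcal B(R)$, so $r$ is upper semicontinuous. Given $\varepsilon>0$, let $R$ maximize $r(R)-\varepsilon\sum_eR_e$, and let $w$ attain $r(R)$.

Suppose that $w_a>0$ for some $a$. Then $(C^R(x-w))_a=0$ by (4), and some edge $ab$ has $R_{ab}>H_{ab}$. Lowering $R_{ab}$ slightly leaves $\mathcal B(R)$ unchanged. By (1), the derivative of $r$ in $R_{ab}$ is $(x-w)^\top D^{ab}(x-w)\le0$. So lowering $R_{ab}$ increases the objective, a contradiction.

Hence $w=0$, and (4) gives $C^Rx=0$ on $\mathcal B(R)$. Every edge with $R_e>H_e$ therefore lies in a component of $R$ that misses $\operatorname{supp}x$. It follows that $r(R)=x^\top C^Rx=x^\top C^Hx$, and so
$$x^\top Cx-\|Cx\|_{\mathcal B}^2\le r(J)\le x^\top C^Hx+\varepsilon\sum_eJ_e.$$
Letting $\varepsilon\to0$ proves (7). ∎

**Lemma 7 (Complementary monotonicity).** *Let $0\le H\le J$ and $\mathcal S\subseteq\mathcal V$. There are couplings $J'$ with $H\le J'\le J$ and a set $\mathcal S'\supseteq\mathcal S$ such that:*

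*(i) every edge with $J'_e>H_e$ has both endpoints in $\mathcal S'$;*

*(ii) $L^{J'}(\mathcal S')\le L^J(\mathcal S)$;*

*(iii) $P^H(\mathcal S)\le P^{J'}(\mathcal S')$.*

*Proof.* At any nonnegative couplings, let $w$ be the equilibrium vector of $\mathcal S$, and let $ab$ be an edge with $(Cw)_a\le c_a$. Write $(Cw)_a=\alpha c_a$ with $\alpha\in[0,1]$. Inequality (1) for $x=w-\alpha e_v$, together with $D^{ab}_{vv}=0$, gives $w^\top D^{ab}w\le2\alpha\,w^\top D^{ab}e_v$. Hence
$$\frac{\partial L(\mathcal S)}{\partial J_{ab}}=2w^\top D^{ab}e_v-w^\top D^{ab}w\ge0.\tag{8}$$

Let $R$ minimize $L^R(\mathcal S)+\varepsilon\sum_eR_e$ over $H\le R\le J$. Every edge with $R_e>H_e$ has $\partial L/\partial R_e\le-\varepsilon$. By (8), both of its endpoints satisfy $C^Rw>c^R$, where $w$ is the equilibrium vector at $R$.

Let $J'$ be a limit point of these minimizers as $\varepsilon\to0$, and let $w'$ be the equilibrium vector of $\mathcal S$ at $J'$. Set
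$$\mathcal S'=\{x:(C^{J'}w')_x\ge c^{J'}_x\}.$$
By continuity, (i) holds and $L^{J'}(\mathcal S)\le L^J(\mathcal S)$. By (4), $\mathcal S'\supseteq\mathcal S$, and $w'$ is also the equilibrium vector of $\mathcal S'$. This proves (ii).

For (iii), use (2) to write $1-P(\mathcal S')$ as the sum of $W(\mathcal K)(Z_{\mathcal V\setminus\mathcal K}/Z)^2$ over the sets $\mathcal K\ni v$ that miss $\mathcal S'$. If $a,b\in\mathcal S'$, then $W(\mathcal K)$ does not depend on $J_{ab}$, and
$$\frac{\partial}{\partial J_{ab}}\log\frac{Z_{\mathcal V\setminus\mathcal K}}{Z}=C[\mathcal V\setminus\mathcal K]_{ab}-C_{ab}\le0.$$
So $P(\mathcal S')$ is nondecreasing in the couplings inside $\mathcal S'$. With (i), this gives $P^H(\mathcal S)\le P^H(\mathcal S')\le P^{J'}(\mathcal S')$. ∎

### A.4 Proof of the theorem

The inequality $L\le F$ holds because conditional expectation minimizes squared error, and $F\le P$ is Lemma 1. It remains to show $P\le KL$.

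Fix the graph $\mathcal G$ and the node $v$. Let $K^*$ be the least constant such that $P(\mathcal S)\le K^*L(\mathcal S)$ for all subdivisions of $\mathcal G$, all nonnegative couplings on them, and all sets $\mathcal S$.

This constant is finite. A path from $v$ first meets $\mathcal S$ either at an original node, or at one of the two outermost nodes of $\mathcal S$ inside an original edge. Each $s\in\mathcal S$ has $\mathbb P(v\leftrightarrow s)=c_s^2\le L(\mathcal S)$. Thus $K^*\le|\mathcal V|+2|\mathcal E|$.

By Lemma 7, on every subdivision and for every set $\mathcal T$,
$$P^H(\mathcal T)\le K^*L^{R}(\mathcal T)\qquad\text{whenever }0\le H\le R.\tag{9}$$

Now take any subdivision, any couplings $J$ and any set $\mathcal S$, and write $L=L(\mathcal S)$. We will prove
$$P(\mathcal S)\le2\cdot10^{15}L+0.99\,K^*L.\tag{10}$$
This implies $K^*\le2\cdot10^{17}$, as required. Set
$$\lambda=10^{-13},\qquad\beta=10^{-9},\qquad\delta=10^{-2}.$$
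If $L=0$ or $L\ge\lambda$, then (10) is immediate. So assume $0<L<\lambda$. Let $w$ be the equilibrium vector of $\mathcal S$, and let $g=Cw$.

**Step 1: a separating level set.** The vector $g-\lambda c=C(w-\lambda e_v)$ equals $L-\lambda<0$ at $v$, and is positive on $\operatorname{supp}w$. Apply Lemma 2 to each positive edge across which it strictly changes sign. This leaves $w$, $L$ and $P(\mathcal S)$ unchanged, and we work on the new graph from now on.

Every path of positive edges from $v$ to $\operatorname{supp}w$ now meets $\Sigma=\{g=\lambda c\}$, and $v\notin\Sigma$. Let $z$ be the equilibrium vector of $\Sigma$, and let $M=L(\Sigma)$. Deleting all edges at $\Sigma$ reduces $w\cdot c$ from $L$ to $0$. Lemma 6 therefore gives $L\le2\|c\|_\Sigma\|g\|_\Sigma=2\lambda M$. Together with Lemma 4, this yields
$$L/2\le\lambda M\le2L.\tag{11}$$
In particular $M/\delta\le2\cdot10^{15}L$. If $M\ge\delta$, then (10) follows from $P\le1$. So assume $M<\delta$.

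**Step 2: cutting $v$ off from the support of $z$.** We maintain a set $\mathcal U$ of live nodes, and couplings $H\le J$ that vanish on edges not inside $\mathcal U$. Initially all nodes are live and $H=J$. Let $\bar C$ be $C^H$ with the rows and columns outside $\mathcal U$ set to zero, and let $f=\bar C(z-\delta e_v)$. While $v$ is live, $f_v\le M-\delta<0$.

Repeat the following round as long as $v$ is live and its component under $H$ contains a node with $f\ge0$.

1. Choose an edge $ab$ of that component with $H_{ab}>0$ and $f_a<0\le f_b$.
2. If $f_b=0$, let $p=b$. Otherwise use Lemma 2 to insert a node $p$ on $ab$ with $f_p=0$.
3. Sample the cluster $\mathcal K_p$ in the double random current of the present model. Remove its nodes from $\mathcal U$, and set $H$ to zero on $ab$ and on all edges touching $\mathcal K_p$.

An inserted node is deleted in the same round, so $H$ remains a coupling vector on the graph of Step 1. Each round removes an edge, so the process stops. From now on $H$, $\mathcal U$ and $\bar C$ denote the final values, and $\mathbb E$ refers to this process.

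By (3), the conditional expected decrease of $\bar C$ in one round is $\xi\xi^\top$, where $\xi$ lists the present correlations with $p$. We chose $p$ so that $\xi\cdot(z-\delta e_v)=0$. Hence $\Gamma=C-\mathbb E\bar C$ satisfies
$$0\le\Gamma\le C,\qquad\Gamma z=\delta\,\Gamma e_v\le\delta c.$$
We draw three consequences.

First, $\Pr(v\notin\mathcal U)=\Gamma_{vv}=(\Gamma z)_v/\delta\le M/\delta$. In a round that $v$ survives, its cluster is distributed as in the remaining model. Therefore
$$P(\mathcal S)\le\Pr(v\notin\mathcal U)+\mathbb E\,P^H(\mathcal S)\le2\cdot10^{15}L+\mathbb E\,P^H(\mathcal S).\tag{12}$$

Second, since $C^H\ge\bar C$,
$$\mathbb E\,w^\top(C-C^H)z\le w^\top\Gamma z\le\delta L.\tag{13}$$

Third, let $x\in\operatorname{supp}z$, so that $(Cz)_x=c_x$ and $x\ne v$. If $c^H_x>0$, the stopping rule gives $(\bar Cz)_x<\delta c_x$. In that case the nonnegative variable $((C-\bar C)z)_x$, whose mean is at most $\delta c_x$, exceeds $(1-\delta)c_x$. By Markov's inequality, this has probability at most $2\delta$. Hence
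$$\mathbb E\,z\cdot c^H\le2\delta M.\tag{14}$$

**Step 3: the part of the cut with $g<\beta c$ suffices.** Let $\mathcal B=\{g\ge\beta c\}$. By Lemma 4 and (11),
$$L(\mathcal B)\le2L/\beta\le4\cdot10^{-4}M.$$
Let $H^+$ equal $J$ on the edges inside $\mathcal B$, and $H$ on all other edges. Apply Lemma 7 to $H^+\le J$ and the set $\mathcal B$. We obtain couplings $J'$ with $H\le J'\le J$ and a set $\mathcal B'\supseteq\mathcal B$ such that:

- (a) $J'$ and $J$ differ only on edges with an endpoint outside $\mathcal B$;
- (b) $J'$ and $H$ differ only on edges inside $\mathcal B'$;
- (c) $L^{J'}(\mathcal B')\le4\cdot10^{-4}M$.

Write $C'=C^{J'}$, $c'=c^{J'}$ and $\Delta=C-C'$. By (b), Lemma 6 applies to $H\le J'$ and $\mathcal B'$. With (5), (c) and $z^\top C'z\le M$, it gives
$$z\cdot(c'-c^H)\le2\sqrt{L^{J'}(\mathcal B')}\,\sqrt{z^\top C'z}\le0.04M.$$
Combining this with (14), we get $\mathbb E\,z\cdot c'\le0.06M$.

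Define $\gamma$ by $\gamma L=w\cdot(c-c')$. Apply Lemma 5 to $z$ with $\kappa=1/2$, and take the inner product with $w$. Since $Cw=\lambda c$ on $\Sigma$,
$$\gamma L\ \ge\ \lambda(M-z\cdot c')-2w^\top\Delta z-\tfrac12\lambda M.$$
We have $\Delta\le C-C^H$, so (13) and (11) give $L\,\mathbb E\gamma\ge0.44\lambda M-0.02L\ge0.2L$. That is,
$$\mathbb E\gamma\ge0.2.\tag{15}$$

**Step 4: the capacity contracts.** Split $\mathcal S$ into
$$\mathcal S_1=\{s\in\mathcal S:(\Delta w)_s\le10^{-3}c_s\},\qquad\mathcal S_2=\mathcal S\setminus\mathcal S_1.$$

Let $y$ be the equilibrium vector of $\mathcal S_2$ under $J$. By (a), Lemma 6 applies to $J'\le J$ and the set $\{g<\beta c\}$. With Lemma 4 and (5),
$$10^{-3}L(\mathcal S_2)\le y^\top\Delta w\le2\sqrt{2\beta L}\,\sqrt{L(\mathcal S_2)}.$$
Hence
$$L(\mathcal S_2)\le0.008L.\tag{16}$$

For $\mathcal S_1$, apply Lemma 5 to $w$ with $\kappa=0.1$. On $\mathcal S$ we have $c\le Cw$, and therefore
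$$c'\le C(1.02w-0.2\hat w)+0.4\Delta w\le C'(1.02w-0.2\hat w)+1.42\Delta w.$$
On $\mathcal S_1$ we have $C'w\ge0.999c$, so $1.42\Delta w\le0.002\,C'w$ there. Thus $c'\le C'x$ on $\mathcal S_1$, where $x=1.022w-0.2\hat w\ge0$.

By (4), $\hat w^\top C\hat w\le\hat w^\top Cw=\hat w\cdot c=\gamma L$. Now (5) gives
$$L^{J'}(\mathcal S_1)\le x^\top C'x\le x^\top Cx\le(1.022^2-0.4088\gamma+0.04\gamma)L\le(1.05-0.36\gamma)L.\tag{17}$$

Finally, we use a union bound and apply (9) twice, with $R=J'$ and with $R=J$:
$$P^H(\mathcal S)\le P^H(\mathcal S_1)+P^H(\mathcal S_2)\le K^*\big(L^{J'}(\mathcal S_1)+L(\mathcal S_2)\big).$$
By (15), (16) and (17), the expectation of the right side is at most $(1.05-0.072+0.008)K^*L\le0.99K^*L$. Substituting into (12) proves (10), and with it Theorem 1. ∎

## Appendix B: Proofs of Corollary 1 and Theorem 2

**Lemma 8.** *If $w\ge0$ and $w^\top Cw\le1/4$, then $\langle\sigma_v\tanh(w\cdot\sigma)\rangle\ge\frac34\,w^\top Ce_v$.*

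*Proof.* Let $Y=w\cdot\sigma$. Apply (1) with $x=w$ and $a=v$, multiply by $w_b$, and sum over $b$. This gives $\langle\sigma_vY^3\rangle\le3\langle\sigma_vY\rangle\langle Y^2\rangle$. The function $\tanh t-t+t^3/3$ is increasing, so by FKG its value at $Y$ is nonnegatively correlated with $\sigma_v$. Hence
$$\langle\sigma_v\tanh Y\rangle\ge\langle\sigma_vY\rangle-\tfrac13\langle\sigma_vY^3\rangle\ge\langle\sigma_vY\rangle\big(1-\langle Y^2\rangle\big).\qquad∎$$

*Proof of Corollary 1.* A randomized prediction with conditional mean $\tanh Y$ has normalized accuracy $\langle\sigma_v\tanh Y\rangle$. For the lower bound, apply Lemma 8 to the equilibrium vector divided by $2\sqrt{L_v(\mathcal S)}$; the case $L_v(\mathcal S)=0$ is trivial. The upper bounds follow from $\overline{\mathrm{Acc}}_v\le\sqrt{F_v}$ and Theorem 1. The coverage function $P_v$ is monotone submodular, and an increasing concave function of such a function is again monotone submodular. ∎

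**Lemma 9.** *Let $\tilde C$ be positive definite, with nonnegative entries and unit diagonal. Then $\ell=\ell_v$ satisfies, for all sets $\mathcal S$ and $\mathcal T$,*
$$\ell(\mathcal S\cup\mathcal T)\le2\ell(\mathcal T)+\sum_{s\in\mathcal S}d_s,\qquad d_s=\ell(\mathcal T\cup\{s\})-\ell(\mathcal T).$$

*Proof.* Let $\tilde c=\tilde Ce_v$, and let $w$ maximize $2w\cdot\tilde c-w^\top\tilde Cw$ over $\mathbb R_+^{\mathcal T}$. The maximum is $\ell(\mathcal T)^2=w^\top\tilde Cw$. Let $r$ be the positive part of $\tilde c-\tilde Cw$, which vanishes on $\mathcal T$. The vector $w+r_se_s$ shows that $\ell(\mathcal T\cup\{s\})^2\ge\ell(\mathcal T)^2+r_s^2$. Hence
$$\sum_{s\in\mathcal S}r_s^2\le\sum_{s\in\mathcal S}\big(d_s^2+2\ell(\mathcal T)d_s\big)\le\Big(\ell(\mathcal T)+\sum_{s\in\mathcal S}d_s\Big)^2.$$
Let $y$ attain $\ell(\mathcal S\cup\mathcal T)$. Nonnegativity of the entries gives $\sum_xy_x^2\le y^\top\tilde Cy\le1$. By Cauchy–Schwarz,
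$$y\cdot\tilde c\le y^\top\tilde Cw+y\cdot r\le\ell(\mathcal T)+\Big(\sum_{s\in\mathcal S}r_s^2\Big)^{1/2}.\qquad∎$$

*Proof of Theorem 2.* Goldberg & Jerrum (2019, Theorem 2) give a fully polynomial randomized approximation scheme, with relative error, for each $C_{xy}$ when $J\ge0$. Taking medians, line 1 succeeds in polynomial time with probability at least $1-2^{-m}$. In that event $\hat C-C$ has operator norm at most $0.1$. So $\tilde C$ is positive definite with unit diagonal, and $\frac34C\le\tilde C\le C$. Each $\ell_v(\mathcal T)^2$ is the value of a convex quadratic program, so the other lines also take polynomial time.

Let $\Omega_{\max}$ be the maximum of $\Omega$ over feasible selections, and let $\mathcal S$ be the output. By Lemma 9 and the monotonicity of $\Omega$, each greedy step gains at least
$$\frac{\Omega_{\max}-2\Omega(\mathcal S)}{k}-\frac{\Omega_{\max}}{10k}.$$
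Summing over the $k$ steps gives $\Omega(\mathcal S)\ge0.3\,\Omega_{\max}$.

The entrywise bounds on $\tilde C$ give $\ell_v\ge\frac34\sqrt{L_v}$. By Corollary 1, $\Omega_{\max}\ge\frac34K^{-1/2}\max u$.

Finally, $(0.4w^v)^\top C(0.4w^v)\le0.16\cdot\frac43<\frac14$. By Lemma 8, the classifier has normalized accuracy at least $0.3\,\ell_v(\mathcal S_0\cup\mathcal S)$ at $v$. Its overall normalized accuracy is therefore at least
$$0.3\,\Omega(\mathcal S)\ge0.0675\,K^{-1/2}\max u\ge10^{-10}\max u.\qquad∎$$

## Appendix C: Proof of Theorem 3

Both reductions start from a graph $(V,E)$ and a budget $k$. We add a node $v_e$ for each $e\in E$, take $\mathcal Q=V$, and let $\pi$ be uniform on the nodes $v_e$.

**(a)** Choosing $k$ vertices to cover the largest number of edges is NP-hard to approximate within some constant factor less than 1 (Petrank, 1994). Let $\mathcal S_0=\emptyset$. For each $e=ij$, join $v_e$ to $i$ and to $j$ with coupling $J$, where $\tanh J=|E|^{-2}$.

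The law of $\sigma_V$ is proportional to $\prod_{ij\in E}(1+|E|^{-4}\sigma_i\sigma_j)$, so it is within total variation distance $O(|E|^{-3})$ of uniform. Moreover,
$$\langle\sigma_{v_e}\mid\sigma_V\rangle=\tfrac12\tanh(2J)\,(\sigma_i+\sigma_j).$$
For uniform labels, the conditional expectation of $\sigma_i+\sigma_j$ given $\sigma_{\mathcal S}$ has mean absolute value $1$ if $\mathcal S$ contains one or both endpoints, and $0$ otherwise. Hence $2|E|\,u(\mathcal S)/\tanh(2J)$ is the number of edges covered by $\mathcal S$, up to an additive $O(|E|^{-2})$.

**(b)** Under ETH, densest $k$-subgraph on $n$ vertices has no polynomial-time approximation with factor $n^{-1/(\log\log n)^{c'}}$, for some constant $c'$ (Manurangsi, 2017). Add a node $o$ with $\mathcal S_0=\{o\}$, and a further node $a_e$ for each edge. Give $\sigma$ the weight
$$\exp\Big(-\log|E|\sum_{e=ij\in E}\big(\sigma_i+\sigma_j+\sigma_{v_e}-\sigma_o-2\sigma_{a_e}\big)^2\Big).$$
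Expanding the squares gives pairwise couplings of both signs and no field.

For fixed $\sigma_V$ and $\sigma_o$, exactly one value of $(\sigma_{v_e},\sigma_{a_e})$ makes the square for $e$ vanish, and it has $\sigma_{v_e}=\sigma_o\sigma_i\sigma_j$. The other three values make the square at least $4$. So the law is within total variation distance $O(|E|^{-3})$ of one in which $\sigma_V,\sigma_o$ are uniform and all these parities hold. Under that law, $\overline{\mathrm{Acc}}_{v_e}(\mathcal S_0\cup\mathcal S)$ is $1$ if $i,j\in\mathcal S$, and $0$ otherwise.

Thus $|E|\,u(\mathcal S)$ is the number of edges induced by $\mathcal S$, up to an additive $O(|E|^{-2})$. Since $m=O(n^2)$, the claim follows with $c=c'+1$. ∎

## Appendix D: Limitations

- The results concern two symmetric classes with known couplings. We make no claim about more classes, class imbalance, or selection that looks at feature values.
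- Homophily here means that every edge favors agreement. This is stronger than a high fraction of agreeing edges, and it differs from the random graph model used in the experiments of Kazemi et al. (2023).
- The constants establish the order of the approximation factor, but they are too large to predict practical performance. We have not evaluated RS-Vote empirically.
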